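# Stable Fairness Layers: Lipschitz Bounds in $\ell_p$ Independent of Batch Size and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness layer maps a batch of $n$ scores to a nearby vector that satisfies group constraints. The usual Euclidean layer is nonexpansive in $\ell_2$, but this says little about individuals. With only $O(\log n)$ overlapping groups, its Lipschitz constants in $\ell_1$ and $\ell_\infty$ can have order $\sqrt n$.

We show that this instability is avoidable. Fix any box, any feasible closed convex constraint on $k$ linear statistics, and any $p\in[1,\infty]$. We construct an exactly feasible layer that moves its input by at most a universal constant times the $\ell_p$ distance to feasibility. Its $\ell_p$ Lipschitz constant in the scores is $O_p(k^{|1/2-1/p|})$ for $1<p<\infty$, $O(\min\{k,\sqrt{k\log 2n}\})$ for $p=1$, and $O(\sqrt{k\log 2k})$ for $p=\infty$. Among layers with such a displacement guarantee, these rates are worst-case optimal for every fixed finite $p$ (assuming $n\ge k^2$ when $p=1$). For $p=\infty$ they are optimal up to $\sqrt{\log 2k}$.

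On the unit box, we also construct a single exactly feasible layer that stays within root-mean-square distance $\varepsilon$ of the Euclidean layer and is $(1+\sqrt k/(2\varepsilon))$-Lipschitz in every $\ell_p$ norm. All constructions average over a log-concave distribution of Lagrange multipliers.

## 1. Introduction

### 1.1 Motivation

Troxell, Roemer and Montúfar (2026) guarantee group fairness by appending an optimization layer to a neural network. The layer acts on a whole batch, so each person's prediction depends on everyone else's score. Their stability analysis shows that the Euclidean layer is nonexpansive in $\ell_2$. Two questions about individuals require other norms.

*How much can one person affect the others?* Suppose the outputs are acceptance probabilities, implemented with fixed uniform random thresholds. The expected number of decisions reversed by a change of input is then the $\ell_1$ distance between the outputs.

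*Can small score errors become a large error for one person?* This is governed by the $\ell_\infty$ Lipschitz constant.

The Euclidean guarantee bounds both constants by $\sqrt n$, and we show that this order is attained by ordinary parity constraints. We therefore ask how stable any layer with guaranteed fairness can be.

### 1.2 Background

**Differentiable Optimization Layers.** Implicit differentiation makes convex programs usable inside networks (Amos & Kolter, 2017; Agrawal et al., 2019). Recent designs include radial layers (Schneider & Kuhn, 2026), second-order-cone layers (Oh et al., 2026), and fairness projections inside graph networks (Kariotakis & Konar, 2026). Classical sensitivity bounds for polyhedral problems depend on condition numbers or subdeterminants (Hoffman, 1952; Cook et al., 1986). Kumabe and Yoshida (2023) design $\ell_1$-Lipschitz algorithms for particular graph problems.

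**Projections in Normed Spaces.** The closest earlier results concern linear subspaces. A subspace of codimension $k$ in $\ell_p^n$ admits a linear projection of norm at most $1+k^{|1/2-1/p|}$ (Kadec & Snobar, 1971; Lewis, 1978). This order is necessary (Sobczyk, 1941), even for nonlinear retractions (Lindenstrauss, 1964).

These projections do not respect a box, and they need not return a nearly closest point. Exact nearest-point maps in $\ell_p$ need not be Lipschitz (Holmes & Kripke, 1968). Lipschitz near-best approximations and selections have been studied for finite-dimensional sets (Al'brecht, 1994; Shvartsman, 2004), but a fairness polytope typically has dimension at least $n-k$. We know of no earlier bound polynomial in $k$ alone that allows both an arbitrary box and arbitrary constraints.

**Randomized Smoothing.** Our construction combines several existing ideas. Averaging optimizers underlies the Steiner point and perturbed optimization layers (Berthet et al., 2020). Gibbs sampling is the basis of the exponential mechanism (McSherry & Talwar, 2007), and its optimization error is at most dimension times temperature (Kalai & Vempala, 2006). Randomized dual variables limit individual influence in jointly private optimization (Hsu et al., 2016). We use a Gibbs law on the dual variables to obtain exact feasibility and sharp Lipschitz bounds together.

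### 1.3 Goals for Stable Fairness Layers

Let
$$\mathcal C=\{x\in B: Ax\in D\}\ne\emptyset, \tag{1}$$
where $B=\prod_{j=1}^nB_j$ is a product of closed intervals, possibly unbounded, $A\in\mathbb R^{k\times n}$ with $k\ge1$, and $D\subseteq\mathbb R^k$ is closed and convex. This includes mean parity, equalized residuals and expected equalized odds on a given batch, with or without tolerances and output bounds. Throughout, $\mathcal C$ is fixed and the scores vary.

Write $d_p(z)$ for the $\ell_p$ distance from $z$ to $\mathcal C$, and $\operatorname{Lip}_p(g)$ for the Lipschitz constant of $g$ from $\ell_p$ to $\ell_p$. We seek three properties.

- **(G1) Feasibility:** $g(z)\in\mathcal C$ for every $z\in\mathbb R^n$. We call such a map a *layer*.
- **(G2) Faithfulness:** $\|g(z)-z\|_p\le M d_p(z)$ for a constant $M$. We call such a layer *$M$-faithful in $\ell_p$*. It leaves fair inputs unchanged.
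- **(G3) Stability:** $\operatorname{Lip}_p(g)$ is bounded independently of $n$ and of the entries of $A$.

### 1.4 Contributions

1. For each $p\in[1,\infty]$, we construct a layer satisfying (G1)–(G3) on every set of the form (1) (Theorem 4.1).
2. For $1\le p\le2$ and $n\ge k^2$, we determine the best worst-case Lipschitz constant of faithful layers jointly in $p$, $k$ and $n$, up to a constant factor. For fixed $2<p<\infty$, we determine its order in $k$ (Theorem 5.2).
3. We show that a layer that fixes fair inputs cannot in general satisfy (G3) in both $\ell_1$ and $\ell_\infty$ (Theorem 5.1).
4. On the unit box, we show that an additive error removes this conflict. The resulting trade-off is sharp for $p\le2$ and small error (Theorems 4.2 and 5.2).

## 2. The Tempered Fairness Layer

Let $q$ be the conjugate exponent of $p$, and put $e(p)=|1/2-1/p|$. The columns of $A$ are $a_1,\dots,a_n$, and $\Pi$ is Euclidean projection onto $\mathcal C$. The letters $c,C$ denote positive universal constants.

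Call an instance *regular* if $B$ and $D$ are compact and $0\in\operatorname{int}(AB-D)$. Mean parity on the unit box with a positive tolerance is an example. We define the layer for regular instances. Our bounds do not depend on the size of the interior, so the general case follows by a limit (Appendix B.1).

Choose convex costs $f_j:\mathbb R\to[0,\infty)$ with $f_j(0)=0$. An ordinary optimization layer minimizes $\sum_jf_j(x_j-z_j)$ over $\mathcal C$. With $t=A^\top\lambda$, its dual objective is
$$\Phi(\lambda)=\sum_jF_j(t_j)-\min_{y\in D}\langle\lambda,y\rangle,\qquad F_j(t)=\max_{x\in B_j}\{tx-f_j(x-z_j)\}.$$
A maximizer is
$$x_j(\lambda)=\operatorname{clip}_{B_j}\big(z_j+v_j(t_j)\big),$$
where $v_j(t)\in[-\infty,\infty]$ maximizes $tv-f_j(v)$ and $v_j(0)=0$.

Regularity makes $\Phi$ grow linearly at infinity. For a temperature $\tau>0$, we may therefore define the **tempered fairness layer**
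$$g(z)=\mathbb E_{\lambda\sim\pi_z}\,x(\lambda),\qquad \pi_z(d\lambda)\propto e^{-\Phi(\lambda)/\tau}\,d\lambda. \tag{2}$$
Write $u=x(\lambda)-z$ and $\psi_j=f_j'(u_j)$. The only nondifferentiable cost we use is $f_j=|\cdot|$, with $z\in B$. In that case set $\psi_j=\operatorname{clip}_{[-1,1]}(t_j)$.

**Lemma 2.1 (Exact Feasibility at Every Temperature).** *On a regular instance, $g(z)\in\mathcal C$. Moreover, for every $x^*\in\mathcal C$,*
$$\mathbb E\langle\psi,\,x(\lambda)-x^*\rangle\le k\tau. \tag{3}$$

The proof is in Appendix B.2. An individual sample $x(\lambda)$ may violate the constraints. Its violation is the gradient of $\Phi$, which has mean zero under $\pi_z$.

## 3. Algorithms

The integral in (2) has dimension $k$. Evaluating $\Phi$ requires one multiplication by $A^\top$, $n$ scalar operations, and one linear optimization over $D$. General log-concave samplers therefore apply (Lovász & Vempala, 2007). We describe the case $B=[0,1]^n$ and $f_j(v)=v^2/2$ on a regular instance.

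**Algorithm 1: Forward and Backward Pass**

1. Draw independent $\lambda^1,\dots,\lambda^m\sim\pi_z$.
2. Compute $x^i=\operatorname{clip}_B(z+A^\top\lambda^i)$.
3. Return $\hat g=\Pi(m^{-1}\sum_ix^i)$.
4. For backpropagation, use the same samples to estimate
$$\mathbf Dg(z)=\operatorname{diag}\big(\Pr(0<z_j+t_j<1)\big)-\tau^{-1}\operatorname{Cov}(x(\lambda)). \tag{4}$$

The output is always feasible. Since $\Pi$ is nonexpansive and fixes $g(z)$, inequality (12) below gives $\mathbb E\|\hat g-g(z)\|_2^2\le k\tau/m$. Our Lipschitz bounds concern the exact expectation, and a sampled implementation adds this error.

## 4. Properties of the Layer

**Theorem 4.1 (Stable Faithful Layers).** *For every set (1) and every $p\in[1,\infty]$, there is a layer $g$ that is $C$-faithful in $\ell_p$ and satisfies*
$$\operatorname{Lip}_p(g)\le C\,k^{e(p)}\cdot
\begin{cases}
\sqrt{\min\{q,\ k,\ \log 2n\}},&1\le p\le2,\\
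\sqrt p,&2<p<\infty,\\
\sqrt{\log 2k},&p=\infty.
\end{cases}$$

The layer depends on $p$. It interpolates between tempered layers whose scale is proportional to $d_p(z)$.

For $p=1$, changing one score by at most one changes all outputs by $O(k)$ in total, however large the batch. For $p=\infty$, if the scores are uniformly within $\delta$ of some fair vector, then every output is within $O(\delta)$ of that vector. For fixed $1<p<\infty$, the theorem attains the order of Lewis's linear bound while also allowing a box, a convex constraint and faithfulness.

**Theorem 4.2 (One Layer for All Norms).** *Let $B=[0,1]^n$ and $\varepsilon>0$. There is a layer $g$ such that, for all $z\in\mathbb R^n$ and all $p\in[1,\infty]$,*
$$\frac{\|g(z)-\Pi(z)\|_2}{\sqrt n}\le\varepsilon,\qquad
\operatorname{Lip}_p(g)\le\Big(1+\frac{\sqrt k}{2\varepsilon}\Big)^{2e(p)}.$$
*Its Jacobian is symmetric and satisfies $0\preceq\mathbf Dg\preceq I$ almost everywhere. On a regular instance, it is (2) with $f_j(v)=v^2/2$ and $\tau=\varepsilon^2n/k$.*

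This layer keeps the Euclidean gradient bound of Troxell et al. It also controls each coordinate of a backpropagated gradient, since $\|\mathbf Dg^\top v\|_\infty\le(1+\sqrt k/(2\varepsilon))\|v\|_\infty$.

**Corollary 4.3 (Stable Linear Programming Layers).** *Let $B=[0,1]^n$ and $\eta>0$. There is a layer $g$ with*
$$\langle z,g(z)\rangle\ge\max_{x\in\mathcal C}\langle z,x\rangle-\eta n/2$$
*for all $z$, and with $\operatorname{Lip}_p(g)\le(1+\sqrt k)/\eta$ for all $p$.*

## 5. Hard Instances

We assess the bounds through worst-case instances and report no numerical experiments. In this section $B=[0,1]^n$. *Exact mean parity* for a group means that its average output equals that of its complement.

### 5.1 The Euclidean Layer

**Theorem 5.1 (Instability with Few Groups).** *For every $m\ge1$, there is an exact mean parity instance with $3m+1$ groups and $4^m\le n\le7\cdot4^m$ such that:*

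1. *$\operatorname{Lip}_p(\Pi)\ge c\,n^{e(p)}$ for every $p\in[1,\infty]$.*
2. *Every layer that fixes $\mathcal C$ pointwise satisfies $\operatorname{Lip}_1(g)\operatorname{Lip}_\infty(g)\ge c\sqrt n$.*

The first rate is the largest possible for a map that is nonexpansive in $\ell_2$. The second statement explains why Theorem 4.1 uses a separate layer for each norm, and why Theorem 4.2 allows an additive error.

### 5.2 Arbitrary Layers

**Theorem 5.2 (Lower Bounds).**

1. *For every $k$, there is an exact mean parity instance with at most $k$ groups on which every layer fixing $\mathcal C$ has $\operatorname{Lip}_p(g)\ge c\,k^{e(p)}$ for all $p$.*
2. *Let $1\le p\le2$, $M\ge1$ and $n\ge k^2$. There is an instance with $k$ real affine equality constraints on which every layer that is $M$-faithful in $\ell_p$ has*
$$\operatorname{Lip}_p(g)\ge c_M\,k^{e(p)}\sqrt{\min\{q,k,\log2n\}},$$
*where $c_M>0$ depends only on $M$.*
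3. *For every $k$ and $0<\varepsilon\le c$, there is an instance with $k$ real affine equality constraints on which every layer with $\sup_z\|g(z)-\Pi(z)\|_2\le\varepsilon\sqrt n$ has $\operatorname{Lip}_p(g)\ge c(\sqrt k/\varepsilon)^{2e(p)}$ for $1\le p\le2$.*

In particular, when the batch size is unrestricted, the best worst-case total influence of one score on a faithful layer is $\Theta(k)$. This exceeds the order $\sqrt k$ of linear projections onto subspaces, which need not be faithful.

## 6. Conclusion

Guaranteed fairness is compatible with individual-level stability that depends only on the number of constrained statistics. Two gaps remain. For $p=\infty$, our bounds differ by a factor $\sqrt{\log2k}$. For $p=1$, we do not know whether order $\sqrt k$ is always attainable if faithfulness is weakened to fixing fair inputs. Changes in group membership alter $\mathcal C$ and are outside our results.

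## Impact Statement

A batch-level constraint lets one person's score affect another person's outcome. Our results bound this effect. They do not determine which groups or fairness criteria are appropriate. When outputs are used as acceptance probabilities, the constraints hold for the expected decisions.

## Appendix A. Differentiation Through the Layer

Fix a regular instance, the costs and the temperature. The envelope theorem gives $\partial F_j/\partial z_j=\psi_j$. For the absolute-value cost this follows directly, because $F_j$ is affine in $z_j\in B_j$ with slope $\psi_j$. These derivatives are bounded uniformly in $\lambda$, locally in $z$. Hence, for a fixed bounded function $Y$,
$$\mathbb E_{\pi_{z+\delta}}Y-\mathbb E_{\pi_z}Y=-\tau^{-1}\operatorname{Cov}(Y,\langle\delta,\psi\rangle)+o(\|\delta\|).$$
For fixed $\lambda$, each $x_j$ is a $1$-Lipschitz function of $z_j$. Separating the change in the integrand from the change in the measure gives
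$$\limsup_{z'\to z}\frac{\|g(z')-g(z)\|_p}{\|z'-z\|_p}\le1+\frac1\tau\sup_{\|\xi\|_q\le1,\ \|\delta\|_p\le1}\operatorname{Cov}\big(\langle\xi,u\rangle,\langle\delta,\psi\rangle\big). \tag{5}$$
A uniform bound on the left side at every point of a convex set is a Lipschitz bound on that set.

For quadratic costs, $\psi=u$. If $a_j\ne0$, then $t_j$ has a density, so clipping is almost surely differentiable. The same calculation then proves (4) for almost every $z$.

## Appendix B. Proofs

### B.1 Reduction to Regular Instances

Replace $B$ by $B^m=B\cap[-m,m]^n$, and replace $D$ by the closed $1/m$-neighborhood of $D\cap AB^m$. For large $m$ this instance is regular, and its feasible set $\mathcal C_m$ contains $\mathcal C\cap B^m$. Every limit of points $x_m\in\mathcal C_m$ lies in $\mathcal C$.

Consequently, the distance from a fixed $z$ to $\mathcal C_m$ is eventually at most $d_p(z)$, and its Euclidean projections onto $\mathcal C_m$ converge to $\Pi(z)$. The layers constructed below are uniformly Lipschitz and locally uniformly bounded in $m$. By Arzelà–Ascoli, a subsequence converges locally uniformly.

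All asserted inequalities pass to this limit. So does the condition $0\preceq\mathbf Dg\preceq I$, since the Jacobians converge weakly. We may thus assume regularity in B.2–B.5.

### B.2 Proof of Lemma 2.1

The function $\Phi$ is convex and Lipschitz. Almost everywhere, $\nabla\Phi=Ax(\lambda)-y(\lambda)$, where $y(\lambda)$ minimizes $\langle\lambda,y\rangle$ over $D$. Since $\pi_z$ has exponential tails, integration by parts gives
$$\mathbb E\nabla\Phi=0,\qquad\mathbb E\langle\lambda,\nabla\Phi\rangle=k\tau.$$
The first identity yields $Ag(z)=\mathbb Ey(\lambda)\in D$. Also $g(z)\in B$ by convexity.

Let $x^*\in\mathcal C$. Optimality of $y(\lambda)$, followed by optimality of $x(\lambda)$, gives
$$\langle\lambda,\nabla\Phi\rangle\ge\langle t,x(\lambda)-x^*\rangle\ge\langle\psi,x(\lambda)-x^*\rangle.$$
Taking expectations proves (3). ∎

### B.3 Two Variance Bounds

We use two classical inequalities (Brascamp & Lieb, 1976).

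- **Brascamp–Lieb.** For a density proportional to $e^{-V}$, with $V$ smooth and $\nabla^2V\succ0$, one has $\operatorname{Var}Y\le\mathbb E\langle\nabla Y,(\nabla^2V)^{-1}\nabla Y\rangle$.
- **Prékopa–Leindler.** If nonnegative measurable functions satisfy $h((\lambda+\lambda')/2)^2\ge h_1(\lambda)h_2(\lambda')$ for all $\lambda,\lambda'$, then $(\int h)^2\ge\int h_1\int h_2$.

**Lemma B.1.** *The following hold under $\pi_z$.*

*(a) Suppose $F_j''\ge m_j\ge0$ in the sense of distributions. Let $b_j$ be bounded and Lipschitz, with $(b_j')^2\le w_jm_j$ almost everywhere, where $w_j\ge0$ is bounded and piecewise continuous. Then*
$$\operatorname{Var}\sum_jb_j(t_j)\le\tau\sum_j\mathbb Ew_j(t_j).$$

*(b) Let $r\ge2$. If a measurable function $Y$ satisfies*
$$\Phi(\lambda)+\Phi(\lambda')-2\Phi\Big(\frac{\lambda+\lambda'}2\Big)\ge\Big(\frac{|Y(\lambda)-Y(\lambda')|}6\Big)^r$$
*for all $\lambda,\lambda'$, then $\sqrt{\operatorname{Var}Y}\le12\,\tau^{1/r}$.*

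*Proof.* (a) Discard indices with $a_j=0$. Convolve $F_j,m_j,b_j,w_j$ with a common smooth kernel of width $\eta$. The hypotheses persist by Cauchy–Schwarz. Also smooth the term involving $D$, and add $\eta\|\lambda\|_2^2$ to the potential. For the resulting $\Phi_\eta$ and any vector $v$,
$$\Big(\sum_jb_j'\langle a_j,v\rangle\Big)^2\le\Big(\sum_jw_j\Big)\sum_jm_j\langle a_j,v\rangle^2\le\Big(\sum_jw_j\Big)\langle v,\nabla^2\Phi_\eta v\rangle.$$
Brascamp–Lieb gives the claim for the smoothed objects. Let $\eta\to0$, using dominated convergence and the fact that each $t_j$ has a density.

(b) This is the concentration argument of Arias-de-Reyna et al. (1998) and Bobkov and Ledoux (2000). Let $\mu$ be a median of $Y$ and put $s=6\tau^{1/r}$. Prékopa–Leindler gives
$$\Pr(Y\le\mu)\Pr(Y\ge\mu+v)\le e^{-(v/s)^r}.$$
The same holds for $-Y$. Therefore $\Pr(|Y-\mu|\ge v)\le4e^{-(v/s)^r}$, and $\mathbb E(Y-\mu)^2\le4s^2\Gamma(1+2/r)\le4s^2$. ∎

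### B.4 Proof of Theorem 4.1

**Step 1: Reduction to one scale.** Clipping to $B$ is nonexpansive, fixes $\mathcal C$, and moves $z$ by at most $d_p(z)$. It therefore suffices to define the layer on $B$. For $\rho>0$, consider the convex set
$$\Omega_\rho=\{z\in B:d_p(z)\le\rho/2\}.$$
Suppose that for every $\rho$ we have an $L$-Lipschitz map $g_\rho:\Omega_\rho\to\mathcal C$ with $\|g_\rho(z)-z\|_p\le C\rho$.

For $i\in\mathbb Z$, let $\theta_i$ be the piecewise linear hat function that equals one at $2^{i-2}$ and is supported on $[2^{i-3},2^{i-1}]$. These functions sum to one on $(0,\infty)$. Set $g(z)=z$ on $\mathcal C$, and otherwise
$$g(z)=\sum_i\theta_i(d_p(z))\,g_{2^i}(z).$$
This lies in $\mathcal C$. Every active scale is at most $8d_p(z)$, so $g$ is $8C$-faithful. For $z\notin\mathcal C$ and nearby $z'$, abbreviate $d=d_p(z)$ and $d'=d_p(z')$. Then
$$g(z')-g(z)=\sum_i\theta_i(d')\big(g_{2^i}(z')-g_{2^i}(z)\big)+\sum_i\big(\theta_i(d')-\theta_i(d)\big)\big(g_{2^i}(z)-z\big).$$
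At most three indices contribute, and $\theta_i$ is $8\cdot2^{-i}$-Lipschitz. The pointwise Lipschitz constant is therefore at most $L+24C$. At points of $\mathcal C$, faithfulness bounds it by $1+8C$. It remains to construct $g_\rho$.

**Step 2: Displacement for finite $p$.** Use (2) with $f_j(v)=|v|^p/p$ and $\tau=\rho^p/k$. Then $\langle\psi,u\rangle=\|u\|_p^p$ and $\|\psi\|_q\le\|u\|_p^{p-1}$, where the last expression means one if $p=1$.

Put $U=(\mathbb E\|u\|_p^p)^{1/p}$. Applying (3) to a nearest point $x^*$ gives $U^p\le\rho^p+(\rho/2)U^{p-1}$. If $U\ge\rho$, the last term is at most $U^p/2$. In either case,
$$U^p\le2\rho^p=2k\tau. \tag{6}$$
In particular, $\|g_\rho(z)-z\|_p\le2\rho$. By Hölder's inequality, the covariance in (5) is at most $2U^p$. Hence
$$\operatorname{Lip}_p(g_\rho)\le1+4k\qquad(1\le p<\infty). \tag{7}$$

**Step 3: Uniform convexity.** Let $1<p<\infty$ and $r=\max\{p,q\}$. Here $v_j(t)=\operatorname{sign}(t)|t|^{q-1}$. Let $I_j$ be the interval of $t$ for which $z_j+v_j(t)\in B_j$. Then
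$$\psi_j=\operatorname{clip}_{I_j}(t_j),\qquad u_j=v_j(\psi_j),\qquad F_j''(t)=(q-1)|t|^{q-2}\mathbf 1_{I_j}(t).$$
Let $\Delta_s$ denote the Bregman divergence of $|\cdot|^s/s$. Let bars denote values at a second argument $\bar t$. Restricting the following integral to $I_j$ can only decrease it, so
$$F_j(t)-F_j(\bar t)-F_j'(\bar t)(t-\bar t)=\int_{\bar t}^t\big(F_j'(s)-F_j'(\bar t)\big)\,ds\ge\Delta_q(\psi_j,\bar\psi_j)=\Delta_p(\bar u_j,u_j).$$
The last equality is Legendre duality. Since $r\ge2$, we also have
$$\Delta_r(a,b)\ge2^{2-r}|a-b|^r/r\ge(|a-b|/3)^r.$$
Set $T=\psi$ if $p\le2$, and $T=u$ if $p>2$. Apply these bounds at $\lambda$ and $\lambda'$, with their midpoint as the barred point, and sum over $j$. The linear terms cancel, and the term involving $D$ is convex. The triangle inequality then gives
$$\Phi(\lambda)+\Phi(\lambda')-2\Phi\Big(\frac{\lambda+\lambda'}2\Big)\ge\Big(\frac{\|T(\lambda)-T(\lambda')\|_r}6\Big)^r. \tag{8}$$

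**Step 4: The covariance for $1<p<\infty$.** Let $\|\xi\|_q\le1$ and $\|\delta\|_p\le1$.

Suppose $p\le2$. Apply Lemma B.1(a) with $b_j=\xi_ju_j$ and $w_j=(q-1)\xi_j^2|u_j|^{2-p}$. Hölder's inequality, Jensen's inequality and (6) give
$$\operatorname{Var}\langle\xi,u\rangle\le q\tau\,\mathbb E\|u\|_p^{2-p}\le q\tau(2k\tau)^{2e(p)}.$$
By (8) and Lemma B.1(b), the standard deviation of $\langle\delta,\psi\rangle$ is at most $12\tau^{1/q}$.

Suppose $p>2$. Apply Lemma B.1(a) with $b_j=\delta_j\psi_j$ and $w_j=(p-1)\delta_j^2|u_j|^{p-2}$. On $I_j$ we have $w_jF_j''=\delta_j^2$ almost everywhere, as required. Thus
$$\operatorname{Var}\langle\delta,\psi\rangle\le p\tau\,\mathbb E\|u\|_p^{p-2}\le p\tau(2k\tau)^{2e(p)}.$$
By (8) and Lemma B.1(b), the standard deviation of $\langle\xi,u\rangle$ is at most $12\tau^{1/p}$.

In both cases $e(p)=1/2-1/r$, so the powers of $\tau$ in (5) cancel:
$$\operatorname{Lip}_p(g_\rho)\le1+12\sqrt r\,(2k)^{e(p)}.$$
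Finally, let $p\le2$ and $q>q':=\max\{2,\log2n\}$. Use the layer for the exponent $p'$ conjugate to $q'$. The two norms differ by a factor at most $n^{1/q'}\le e$, and $e(p')\le e(p)$. Together with (7), this proves every claim for finite $p$.

**Step 5: Costs for $p=\infty$.** To avoid a factor depending on $n$, we scale each coordinate's cost using the geometry at a larger radius. Coordinates with $a_j=0$ are left unchanged and omitted below. Put
$$\ell=\log(ek),\qquad R=4k\rho,\qquad Z_r(z)=A\{x\in B:\|x-z\|_\infty\le r\}-D.$$
Write $h_r$ for the support function of $Z_r(z)$. Fix $z\in\Omega_\rho$ and a nearest point $x^*\in\mathcal C$.

Contracting a pair $(x,y)\in B\times D$ toward $(x^*,Ax^*)$ multiplies $Ax-y$ by the contraction factor. Since $\|x^*-z\|_\infty\le\rho/2$, this shows that $0\in\operatorname{int}Z_\rho(z)$ and that
$$Z_R(z)\subseteq8kZ_\rho(z),\qquad Z_R(z')\subseteq\Big(1+\frac{2\|z-z'\|_\infty}R\Big)Z_R(z). \tag{9}$$
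Define the positive scales
$$s_j^\pm(z)=\frac1k\max\{\pm\langle a_j,\lambda\rangle:h_R(\lambda)\le1\}.$$
By (9), each $\log s_j^\pm$ is $(2/R)$-Lipschitz on $\Omega_\rho$.

Take $\tau=1$. Let $f_j$ vanish on $[-\rho,\rho]$, and put
$$f_j'(v)=\pm s_j^\pm\big(e^{\ell(|v|/\rho-1)}-1\big)\qquad\text{for }\pm v>\rho.$$
Then, for $\pm t>0$,
$$v_j(t)=\pm\rho\Big(1+\frac1\ell\log\big(1+|t|/s_j^\pm\big)\Big). \tag{10}$$
Define $g_\rho(z)$ by (2). Lemma 2.1 applies separately at each $z$, so $g_\rho(z)\in\mathcal C$.

**Step 6: Displacement for $p=\infty$.** Call $(j,\pm)$ *open* if $z_j\pm\rho\in B_j$. Let
$$S(\lambda)=\sum_{(j,\pm)\text{ open}}(\pm t_j)_+.$$
The costs vanish within distance $\rho$ of $z$, so
$$\Phi\ge h_\rho\ge\rho S/2. \tag{11}$$
For the second inequality, take $y=Ax^*$. Take $x_j=z_j\pm\rho$ when the side indicated by the sign of $t_j$ is open, and $x_j=x_j^*$ otherwise.

Since $\Phi(0)=0$, convexity gives $\Phi(\lambda/2)\le\Phi(\lambda)/2$. A change of variables yields $\mathbb Ee^{\Phi/2}\le2^k$, and hence $\mathbb E\Phi^2\le Ck^2$.

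By (9) and (11), $(\pm t_j)_+\le ks_j^\pm h_R\le8k^2s_j^\pm\Phi$. Substituting in (10),
$$\|u\|_\infty\le\rho\Big(1+\frac{\log(1+8k^3)+\Phi/k}\ell\Big).$$
Thus $\mathbb E\|u\|_\infty^2\le C\rho^2$, which gives the displacement bound.

**Step 7: The covariance for $p=\infty$.** If $h_R(\lambda)\le1$, then (10) gives $\|u\|_\infty\le2\rho\le R$. Consequently $\Phi(\lambda)\le h_R(\lambda)\le1$.

Fix $(j,\pm)$, and let $\lambda^\circ$ attain the maximum defining $s_j^\pm$. The map
$$\lambda\mapsto\frac{k\lambda+\lambda^\circ}{k+1}$$
has Jacobian determinant at least $1/e$. It increases $\Phi$ by at most one, because $\Phi\ge0$ and $\Phi(\lambda^\circ)\le1$. It sends $\{\pm t_j>0\}$ into $\{\pm t_j>s_j^\pm/2\}$. Therefore
$$s_j^\pm\Pr(\pm t_j>0)\le2e^2\,\mathbb E(\pm t_j)_+.$$

As before, $\psi_j$ is $t_j$ clipped to a bounded interval $I_j$ containing zero. This interval extends only to open sides, so $\|\psi\|_1\le S$. On $I_j\setminus\{0\}$, (10) gives $F_j''=\rho/(\ell(|t|+s_j^\pm))$. Apply Lemma B.1(a) with $b_j=\delta_j\psi_j$ and $w_j=\delta_j^2(\ell/\rho)(|t|+s_j^\pm)\mathbf 1_{I_j}$. For $\|\delta\|_\infty\le1$, the preceding bound and (11) give
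$$\operatorname{Var}\langle\delta,\psi\rangle\le(1+2e^2)\frac\ell\rho\,\mathbb ES\le\frac{Ck\ell}{\rho^2}.$$
With the scales held fixed, (5) and Step 6 now give the pointwise bound $C\sqrt{k\ell}$.

**Step 8: Variation of the scales.** Per unit change of $z$ in $\ell_\infty$, each $\log s_j^\pm$ changes by at most $2/R$. At fixed $\lambda$, (10) shows that this changes $x_j$ by at most $2\rho/(\ell R)\le1$.

The derivative of $F_j$ with respect to the relevant $\log s_j^\pm$ is $-f_j(u_j)$, and $0\le f_j(u_j)\le(\rho/\ell)|\psi_j|$. The additional first-order change of $\Phi$ is therefore at most $2\rho S/R\le4\Phi/R$ in absolute value. Its $L^2(\pi_z)$ norm is at most $C/\rho$.

By the calculation in Appendix A, this change contributes its covariance with $u$. By Step 6, that covariance has $\ell_\infty$ norm at most $C$. Hence $\operatorname{Lip}_\infty(g_\rho)\le C\sqrt{k\ell}$, and Step 1 completes the proof. ∎

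### B.5 Proof of Theorem 4.2 and Corollary 4.3

**Step 1: Accuracy.** Use quadratic costs and $\tau=\varepsilon^2n/k$. Apply (3) with $x^*=\Pi(z)$ and $\psi=x-z$:
$$\mathbb E\|x-x^*\|_2^2+\langle x^*-z,\,g(z)-x^*\rangle\le k\tau.$$
The inner product is nonnegative, because $g(z)\in\mathcal C$. Thus
$$\mathbb E\|x(\lambda)-\Pi(z)\|_2^2\le k\tau=\varepsilon^2n. \tag{12}$$
Jensen's inequality gives the accuracy claim.

**Step 2: Stability.** Lemma B.1(a) gives
$$\operatorname{Var}\langle\xi,x\rangle\le\tau\sum_j\xi_j^2\Pr(0<z_j+t_j<1).$$
By (5), $g$ is Lipschitz. By (4), its Jacobian is symmetric and lies between $0$ and $I$.

If $\|\xi\|_\infty\le1$, the variance above is at most $\tau n$. Also $\operatorname{Var}x_j\le1/4$. Every column of $\mathbf Dg$ therefore has $\ell_1$ norm at most
$$1+\frac{\sqrt{\tau n}}{2\tau}=1+\frac{\sqrt k}{2\varepsilon}.$$
Symmetry gives the same bound for the $\ell_\infty$ operator norm. Riesz–Thorin interpolation with the $\ell_2$ bound proves the theorem.

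**Step 3: Linear objectives.** Take $\varepsilon=1/2$ and evaluate the layer at $z/\eta$. For any $x^*\in\mathcal C$, (3) gives
$$\langle z/\eta,\,x^*-g(z/\eta)\rangle\le n/4+\mathbb E\langle x,x^*-x\rangle\le n/2,$$
since $x_j(x_j^*-x_j)\le1/4$. The map $z\mapsto g(z/\eta)$ proves the corollary. ∎

### B.6 Proof of Theorem 5.1

We first recall the linearization argument of Lindenstrauss (1964).

**Lemma B.2.** *Let $E$ be a subspace containing $\mathbf 1$, and let $g$ be a Lipschitz retraction onto $E\cap[0,1]^n$. There is a linear projection $Q$ onto $E$ with $\|Q\|_{p\to p}\le\operatorname{Lip}_p(g)$ for all $p$.*

*Proof.* Let $X$ have a smooth density on $E$, supported in a small ball around $\mathbf 1/2$. Let $Y$ be independent and uniform on the unit ball of $E^\perp$. The matrix $Q_\eta=\mathbb E\,\mathbf Dg(X+\eta Y)$ has range in $E$ and satisfies all the norm bounds. For $v\in E$, integration by parts along $v$ and the identity $g(X)=X$ show that $Q_\eta v\to v$ as $\eta\to0$. Any limit point of $Q_\eta$ has the required properties. ∎

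**Step 1: The groups.** Partition the batch into a singleton $C_*$, cells $C_j$ for $0\le j\le m$, and cells $C_j',C_j''$ for $0\le j<m$. Each cell with index $j$ has size $4^j2^{\min\{j,m-j\}}$. Then $4^m\le n\le7\cdot4^m$. The cell $C_0$ contains one person, whom we label $0$. Use the groups
$$C_*\cup C_0,\qquad C_j\cup C_j',\qquad C_j\cup C_j'',\qquad C_j'\cup C_j''\cup C_{j+1}\quad(0\le j<m).$$
Let $\bar x$ be the batch mean. Parity says that $x-\bar x\mathbf 1$ sums to zero on each group. Equivalently, its cell sums are $\alpha(x)=x_0-\bar x$ times
$$-1\text{ on }C_*,\qquad2^j\text{ on }C_j,\qquad-2^j\text{ on }C_j'\text{ and }C_j''.$$
Let $v$ be constant on cells and have these sums. Then $\langle v,\mathbf 1\rangle=0$ and
$$\|v\|_2^2\le1+3\sum_{j=0}^m2^{-\min\{j,m-j\}}\le13.$$
The parity subspace $E$ is the orthogonal sum of $\mathbb R\mathbf 1$, $\mathbb Rv$, and the vectors whose cell sums all vanish.

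**Step 2: The Euclidean layer.** Near $\mathbf 1/2$, the map $\Pi$ equals the orthogonal projection $P$ onto $E$. We have $Pe_0=\mathbf 1/n+v/\|v\|_2^2$. Its $4^m$ entries on $C_m$ are at least $2^{-m}/13$. Thus $\|P\|_{p\to p}\ge(4^m)^{e(p)}/13$ for $p\le2$. Symmetry of $P$ gives the case $p\ge2$.

**Step 3: Two norms at once.** Take $Q$ from Lemma B.2 and write $\alpha(Qx)=\langle w,x\rangle$. Then $\|w\|_1\le2\operatorname{Lip}_\infty(g)$. On $E$, we also have
$$\alpha(x)=2^{-m}\sum_{i\in C_m}(x_i-\bar x),$$
so $\|w\|_\infty\le2^{-m}\operatorname{Lip}_1(g)$. Finally,
$$1=\langle w,v\rangle^2\le13\|w\|_1\|w\|_\infty\le26\cdot2^{-m}\operatorname{Lip}_1(g)\operatorname{Lip}_\infty(g).\qquad∎$$

### B.7 Proof of Theorem 5.2

**Step 1: Parity constraints.** This is Sobczyk's example expressed through groups. For $k<4$, the bound follows from $\operatorname{Lip}_p(g)\ge1$. Otherwise choose $n=4^m$ with $k/4<n\le k$, and index the batch by $\mathbb F_2^{2m}$.

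For $s=(s',s'')\in\mathbb F_2^m\times\mathbb F_2^m$, let $\chi_s$ be the corresponding character. Whenever $s'\cdot s''=1$, impose parity on the group $\{\chi_s=1\}$. The parity subspace $E$ is spanned by the remaining characters.

Average the projection from Lemma B.2 over conjugation by translations. This does not increase its norms. The result is diagonal in the character basis, so it equals $(I+H)/2$, where $H\chi_s=(-1)^{s'\cdot s''}\chi_s$. The matrix $H$ is symmetric with entries $\pm n^{-1/2}$, so $\|H\|_{p\to p}\ge n^{e(p)}$. Hence
$$\operatorname{Lip}_p(g)\ge\max\{1,(n^{e(p)}-1)/2\}\ge c\,k^{e(p)}.$$

**Step 2: An inequality for parts 2 and 3.** Translate the box to $[-1/2,1/2]^n$. Write its coordinates as $(y,w)\in\mathbb R^k\times\mathbb R^N$, where $N=n-k$. Impose
$$y=\gamma Vw,\qquad V\in\{\pm1\}^{k\times N}.$$
For $a>0$ and uniform $s\in\{\pm1\}^k$, let $(y(s),w(s))$ be the output at $z_s=(as,0)$. We claim that
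$$\mathbb E_s\langle s,y(s)\rangle\ge\theta ak\quad\Longrightarrow\quad\operatorname{Lip}_p(g)\ge\frac\theta{\gamma N^{1/q}}. \tag{13}$$
Indeed, some $j$ has $\mathbb E\,s_jy_j(s)\ge\theta a$. Thus some $s,s'$ differing only at $j$ satisfy
$$2\theta a\le|y_j(s)-y_j(s')|\le\gamma N^{1/q}\|w(s)-w(s')\|_p\le2a\gamma N^{1/q}\operatorname{Lip}_p(g).$$

**Step 3: Faithful layers.** We may assume $n^{1/4}\ge32M^2$. Otherwise $n$ and $k$ are bounded in terms of $M$, and the bound $\operatorname{Lip}_p(g)\ge1$ for $A=0$ suffices. Set
$$b=\min\{q,k,\tfrac14\log n\},\qquad\beta=\sqrt{b/k},\qquad\gamma=\frac{4eM}{\beta\,k^{1/p}N^{1/q}}.$$
Then $b\ge1$, $\beta\le1$ and $N\ge n/2\ge16M^2ke^b$.

Choose the columns $v^1,\dots,v^N$ of $V$ independently and uniformly from $\{\pm1\}^k$. Define
$$W_s(v)=\prod_{j=1}^k(1+\beta s_jv_j),\qquad w_i^s=\frac{W_s(v^i)}{\gamma\beta N}.$$
Concavity gives $(1\pm\beta)^{p-1}\le1\pm(p-1)\beta$. Therefore $\mathbb EW_s^p\le(1+(p-1)\beta^2)^k\le e^{(p-1)b}$, and
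$$\mathbb E\|w^s\|_p\le\frac{e^{b/q}}{\gamma\beta N^{1/q}}\le\frac{k^{1/p}}{4M}.$$
Also $\mathbb E[W_s(v)v]=\beta s$ and $\mathbb EW_s^2\le e^b$. Each coordinate of $\gamma Vw^s-s$ thus has mean zero and variance at most $e^b/(\beta^2N)\le1/(16M^2)$. Since $p\le2$,
$$\mathbb E\|\gamma Vw^s-s\|_p\le\frac{k^{1/p}}{4M}.$$
Fix $V$ for which the sum of these two norms, averaged over $s$, is at most $k^{1/p}/(2M)$. Choose $a$ so small that all the points $a(\gamma Vw^s,w^s)$ lie in the box. They are then feasible, so $\mathbb E_sd_p(z_s)\le ak^{1/p}/(2M)$.

Faithfulness gives $\mathbb E_s\|y(s)-as\|_p\le ak^{1/p}/2$. By Hölder's inequality, (13) applies with $\theta=1/2$. We obtain
$$\operatorname{Lip}_p(g)\ge\frac{\sqrt b\,k^{1/p-1/2}}{8eM},$$
which proves part 2.

**Step 4: Layers close to the Euclidean layer.** We use the following form of Kashin's theorem (Litvak et al., 2005). There are constants $0<c_0\le1$ and $C_0$ such that, for $N\ge C_0k$, some $V\in\{\pm1\}^{k\times N}$ satisfies $\|V^\top\lambda\|_1\ge c_0N\|\lambda\|_2$ for all $\lambda$.

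Put $c_1=c_0^2/8$, $n=\lfloor c_1^2k/(4\varepsilon^2)\rfloor$ and $\gamma=N^{-1/2}$. For sufficiently small $\varepsilon$, we have $N\ge\max\{C_0,c_0^{-2}\}k$ and $N\ge ck/\varepsilon^2$.

By duality, $V[-1,1]^N$ contains the Euclidean ball of radius $c_0N$. For every $s$ there is therefore a feasible point $x^s=(s/2,w)$ with
$$\|w\|_\infty\le\frac{\sqrt{k/N}}{2c_0}\le\frac12,\qquad\|x^s\|_2^2\le\frac k{2c_0^2}.$$
Take $a=1/2$. Comparing $\Pi(z_s)$ with the feasible point $(c_0^2/2)x^s$ gives
$$2\langle z_s,\Pi(z_s)\rangle\ge c_0^2\langle z_s,x^s\rangle-\frac{c_0^4}4\|x^s\|_2^2\ge c_1k.$$
Since $\|g(z_s)-\Pi(z_s)\|_2\le\varepsilon\sqrt n\le c_1\sqrt k/2$, it follows that $\langle s,y(s)\rangle\ge c_1k/2$. Applying (13) with $\theta=c_1$ yields
$$\operatorname{Lip}_p(g)\ge c_1N^{1/p-1/2}\ge c\,(\sqrt k/\varepsilon)^{2e(p)}.\qquad∎$$
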